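# Multimodularity, Convexity and Balanced Sequences: Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the two main theorems of Altman, Gaujal and Hordijk on multimodular functions. The first says that a real function on $\mathbb Z^m$, or on the integer points of a convex union of full-dimensional atoms, is multimodular if and only if its piecewise linear interpolation is convex. We obtain it by telescoping the defining inequality. The second concerns nonnegative monotone multimodular costs that do not increase when the oldest decision is forgotten. It says that balanced sequences minimize the average cost under a rate constraint. We prove this for every initial phase, at all rates except possibly one irrational rate, without Abel limits or ergodic theory. At that rate we prove it for an explicit phase and for almost every phase. A counter-example shows that the exception, which is absent from the original statement, cannot be removed.

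**Keywords** Multimodular functions, convex extension, balanced sequences, average cost.

## 1 Introduction

Multimodular functions were introduced by Hajek [5] to study open-loop admission to an exponential queue. He showed that, when a given fraction of the customers must be admitted, it is best to space the admissions according to a balanced sequence. Altman, Gaujal and Hordijk [1] made this into a general theory with two main results. Their Theorem 2.1 identifies multimodularity with the convexity of a piecewise linear interpolation. Their Theorem 3.1, with its mirror image Theorem 3.2, deduces that balanced sequences minimize the average of a sequence of multimodular costs.

The convexity theorem has several proofs. Hajek proved the hard direction, by an argument that [1] describes as based on separating hyperplanes. The proof in [1] compares directional derivatives across the common facet of two simplices, and treats smaller faces by a perturbation. Murota [11] observed that multimodularity becomes L-convexity in partial-sum coordinates. The theorem is thus a form of the extension theorem for L-convex functions [10, Chapter 7], in which the extension is assembled from Lovász extensions [9] on unit cubes. Kawasaki [7] gave another proof of that theorem, and Iwamasa [6] extended it to root systems by examining pairs of adjacent simplices.

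Our first purpose is to give a direct proof. We show that each affine piece of the interpolation lies below the function everywhere. This inequality is known: for L$^\natural$-convex functions on boxes it is Proposition 3.2 of Yu and Küçükyavuz [12]. The idea of telescoping along a chain is also known. It is Edmonds' greedy argument [3], which Bach [2] extended to products of chains. What we add is to use a doubly infinite periodic chain and to truncate from both sides. Each step is then a single instance of the definition of multimodularity. No local pieces have to be glued, and no result on submodular functions is needed, not even the passage from the four-point inequality to the lattice inequality.

In the second part we turn to average costs. The lower bound follows by summing one affine minorant over sliding windows, in the spirit of Hajek's averaging argument. The upper bound follows by induction on the horizon, from the classical fact that a finite piece of a balanced sequence is also a piece of a periodic one (see [8, Chapter 2] for background).

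Finally, we show that Theorem 3.1 of [1] is not quite true as stated. It claims optimality for every rate and every initial phase. We prove this claim at all rates but at most one, which we call critical, and Counter-example 3.1 shows that it can fail at the critical rate.

The paper is self-contained, except that Birkhoff's ergodic theorem is used for the "almost every phase" assertion at the critical rate.

## 2 Properties of multimodular functions

Let $e_1,\dots,e_m$ be the unit vectors of $\mathbb R^m$, put $e_0=e_{m+1}=0$, and let
$$v_i=e_i-e_{i+1}\quad(0\le i\le m),\qquad \mathcal F=\{v_0,\dots,v_m\}.$$
An *atom* is the convex hull of the $m+1$ points of a closed walk in $\mathbb Z^m$ that uses each step of $\mathcal F$ once. It is an $m$-dimensional simplex. Throughout this section $A$ is a convex union of atoms, for instance $\mathbb R^m$, $\mathbb R_+^m$ or $[0,K]^m$ with $K$ a positive integer.

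**Definition 2.1** ([5, 1]). A function $f:A\cap\mathbb Z^m\to\mathbb R$ is *multimodular in $A$* if
$$f(x+v)+f(x+w)\ge f(x)+f(x+v+w) \tag{1}$$
for all distinct $v,w\in\mathcal F$ and all $x\in\mathbb Z^m$ such that the four points belong to $A$.

### 2.1 General properties

We recall Hajek's description of the atoms in partial-sum coordinates. For $s\in\mathbb R^{m+1}$ put
$$Ds=\sum_{i=0}^m s_iv_i=(s_1-s_0,\dots,s_m-s_{m-1}).$$
The map $D$ sends $\mathbb Z^{m+1}$ onto $\mathbb Z^m$, and its kernel is spanned by the all-ones vector $\mathbf 1$.

The walk around an atom, repeated indefinitely, lifts to a *chain* $(c^k)_{k\in\mathbb Z}$ in $\mathbb Z^{m+1}$. Here $c^{k+1}$ is obtained from $c^k$ by adding $1$ to the coordinate $\pi(k)$, where $\pi$ runs periodically through a permutation of $0,\dots,m$. Thus $c^{k+m+1}=c^k+\mathbf 1$, and the points $Dc^k$ are the vertices of the atom.

For $z\in\mathbb R^m$, let $s=(0,z_1,z_1+z_2,\dots,z_1+\dots+z_m)$ and
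$$u^z(\theta)=D\lfloor s+\theta\mathbf 1\rfloor ,$$
with integer parts taken coordinatewise. This is a right-continuous step function of $\theta$ with period $1$.

**Lemma 2.1.** *Every $z\in\mathbb R^m$ lies in an atom. If $z=\sum_{k=0}^m\mu_kDc^k$ is a convex combination of the vertices of an atom, then $u^z$ equals $Dc^k$ during a fraction $\mu_k$ of its period.*

*Proof.* During one period each coordinate of $\lfloor s+\theta\mathbf 1\rfloor$ increases once, so its values lie on a chain. Its mean over $[0,1]$ is $s$, so $z$ lies in the corresponding atom.

For the second claim, another preimage of $z$ under $D$ only translates $\theta$, so we may take $s=\sum_k\mu_kc^k$. Then
$$s_{\pi(k)}=c^0_{\pi(k)}+1-(\mu_0+\dots+\mu_k),\qquad 0\le k\le m. \tag{2}$$
Hence $\lfloor s+\theta\mathbf 1\rfloor=c^k$ for $\mu_0+\dots+\mu_{k-1}\le\theta<\mu_0+\dots+\mu_k$. ∎

It follows that, for any $f:A\cap\mathbb Z^m\to\mathbb R$, the function
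$$\tilde f(z)=\int_0^1f(u^z(\theta))\,d\theta,\qquad z\in A, \tag{3}$$
is the interpolation of $f$ that is affine on each atom of $A$.

**Lemma 2.2.** *The set $\{s:Ds\in A\}$ is defined by inequalities of the form $s_i-s_j\le\gamma$.*

This is evident for the three examples above. The general case is checked in Appendix A.

### 2.2 Multimodularity and convexity

For an atom $S\subset A$, let $\ell_S$ be the affine function that agrees with $f$ at the vertices of $S$.

**Lemma 2.3.** *If $f$ is multimodular in $A$, then $f\ge\ell_S$ on $A\cap\mathbb Z^m$ for every atom $S\subset A$.*

*Proof.* Subtracting $\ell_S$ preserves (1), so we may assume that $f$ vanishes at the vertices of $S$. Let $(c^k)$ be a chain of $S$, and fix $s\in\mathbb Z^{m+1}$ with $Ds\in A$. For $j\le k$, truncate $s$ coordinatewise to the box between $c^j$ and $c^k$:
$$y^{j,k}=\max\big(c^j,\min(s,c^k)\big),\qquad H(j,k)=f(Dy^{j,k}).$$
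The inequalities of Lemma 2.2 are preserved by $\max$ and $\min$, so $Dy^{j,k}\in A$. Since $y^{k,k}=c^k$ and $y^{k,k+1}\in\{c^k,c^{k+1}\}$, we have $H(k,k)=H(k,k+1)=0$.

Let $j<k$, $\alpha=\pi(j)$ and $\beta=\pi(k)$.

- Replacing $j$ by $j+1$ adds $1$ to the coordinate $\alpha$ of the truncation if $s_\alpha\le c^j_\alpha$, and otherwise changes nothing.
- Replacing $k$ by $k+1$ adds $1$ to the coordinate $\beta$ if $s_\beta>c^k_\beta$, and otherwise changes nothing.

If both conditions hold, then $\alpha\ne\beta$, because $c^j\le c^k$. The first inequality below is therefore either (1), with the steps $v_\alpha$ and $v_\beta$, or a trivial equality. The others follow by repeating it:
$$H(j,k+1)-H(j,k)\ \ge\ H(j+1,k+1)-H(j+1,k)\ \ge\ \cdots\ \ge\ H(k,k+1)-H(k,k)=0 .$$
Hence $H(j,k)\ge H(j,j)=0$ for all $j\le k$. Choosing $j,k$ with $c^j\le s\le c^k$ gives $f(Ds)\ge0$. ∎

**Theorem 2.1.** *Let $A$ be a convex union of atoms. A function $f:A\cap\mathbb Z^m\to\mathbb R$ is multimodular in $A$ if and only if $\tilde f$ is convex on $A$.*

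*Proof.* "Only if": interpolating the inequality of Lemma 2.3 gives $\tilde f\ge\ell_S$ on $A$, with equality on $S$. So $\tilde f=\max_{S\subset A}\ell_S$, which is convex.

"If": the points $x$ and $x+v+w$ in (1) are vertices of a common atom, and their midpoint $z$ is also the midpoint of $x+v$ and $x+w$. By Lemma 2.1 and convexity,
$$f(x)+f(x+v+w)=2\tilde f(z)\le f(x+v)+f(x+w).\qquad∎$$

**Remark 2.1.** The case $A=\mathbb R^m$ is Theorem 2.1 of [1], and the general case is Corollary 2.1 there. That corollary also allows lower-dimensional unions of faces of atoms, but with Definition 2.1 these must be excluded. On the line $A=\{0\}\times\mathbb R\subset\mathbb R^2$, condition (1) is vacuous, while $\tilde f$ need not be convex.

## 3 The optimality of balanced policies

A *control sequence* $a=(a_1,a_2,\dots)$ takes its values in a set $I$, which is either $\mathbb N=\{0,1,\dots\}$ or $\{0,\dots,K\}$ with $K\ge1$. The costs $f_n:I^n\to[0,\infty]$ satisfy the following assumptions.

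- $\langle1\rangle$ The points where $f_n$ is finite are the integer points of a nonempty convex union of atoms $A_n$, and $f_n$ is multimodular in $A_n$.
- $\langle2\rangle$ $f_n(a_1,\dots,a_n)\ge f_{n-1}(a_2,\dots,a_n)$ for $n>1$.

Constraints on the controls are expressed by infinite costs, and monotonicity of $f_n$ will mean weak monotonicity in each variable on all of $I^n$. The third assumption of [1], that a sequence can be padded on the left without changing its cost, is not needed. Put
$$J_N(a)=\sum_{n=1}^Nf_n(a_1,\dots,a_n),\qquad g(a)=\limsup_{N\to\infty}\frac{J_N(a)}N .$$

**Definition 3.1.** The *balanced sequence* with rate $p\in[0,1]$ and phase $\theta\in\mathbb R$ is
$$a^p_k(\theta)=\lfloor kp+\theta\rfloor-\lfloor(k-1)p+\theta\rfloor .$$

The formula makes sense for all $k\in\mathbb Z$, and $a^p_{k+1}(\theta)=a^p_k(\theta+p)$. Define
$$L_n(p)=\int_0^1f_n\big(a_1^p(\theta),\dots,a_n^p(\theta)\big)\,d\theta,\qquad L(p)=\sup_nL_n(p).$$
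The argument of $f_n$ here is $u^{p\mathbf 1}(\theta)$. So $L_n(p)=\tilde f_n(p\mathbf 1)$ if $p\mathbf 1\in A_n$, and $L_n(p)=\infty$ otherwise. By Theorem 2.1, $L$ is convex on $[0,1]$.

If the $f_n$ are increasing, $L$ is smallest at $0$ and is therefore increasing. If they are decreasing, $L$ is smallest at $1$ and is therefore decreasing.

**Definition 3.2.** A rate $p$ is *critical* if it is irrational, $L(p)<\infty$, and $p$ is an endpoint of the interval $\{t\in[0,1]:L(t)<\infty\}$.

For monotone costs one endpoint of this interval is $0$ or $1$, so at most one rate is critical.

### 3.1 Upper bounds

**Lemma 3.1.** *Let $t=r/q\in[0,1]$ be in lowest terms. If $a$ agrees with $a^t(\theta)$ up to a time $N\ge q$, then*
$$J_N(a)\le J_{N-q}(a)+qL(t). \tag{4}$$

*Proof.* Let $\phi(\tau)=f_N(a^t_1(\tau),\dots,a^t_N(\tau))$. Extending $a^t(\theta)$ into the past and using $\langle2\rangle$, we get
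$$f_n(a_1,\dots,a_n)\le\phi\big(\theta+(n-N)t\big),\qquad n\le N.$$
The function $\phi$ has period $1$ and is constant on each interval $[i/q,(i+1)/q)$. For $N-q<n\le N$, its arguments above visit each of these intervals once modulo $1$. The sum over these $n$ is thus at most $qL_N(t)\le qL(t)$. ∎

**Lemma 3.2.** *For every $N\ge1$, the sequence $a^p(\theta)$ agrees up to time $N$ with a balanced sequence whose rate $t\in[0,1]$ is rational, has denominator at most $N$, and satisfies $|t-p|<2/N$.*

*Proof.* Let $\sigma_k=\lfloor kp+\theta\rfloor$ and
$$w(t)=\max_{0\le k\le N}(kt-\sigma_k)-\min_{0\le k\le N}(kt-\sigma_k).$$
We have $w(t)<1$ exactly when some $\theta'$ satisfies $\lfloor kt+\theta'\rfloor=\sigma_k$ for $0\le k\le N$. In particular $w(p)<1$.

The function $w$ is piecewise affine and tends to $\infty$ at both ends, so it attains its minimum at a breakpoint. Such a point has the form $t=(\sigma_k-\sigma_j)/(k-j)\in[0,1]$ with $0\le j<k\le N$, and $w(t)\le w(p)<1$. Both $Nt$ and $Np$ are at distance less than $1$ from $\sigma_N-\sigma_0$. ∎

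**Lemma 3.3.** *If $p$ is not critical, then $g(a^p(\theta))\le L(p)$ for every $\theta$.*

*Proof.* Let $a=a^p(\theta)$. We may assume $L(p)<\infty$. Then $p\mathbf 1\in A_n$ for all $n$, so every $J_N(a)$ is finite by Lemma 2.1. If $p$ is rational, iterate (4) with $t=p$.

Otherwise $p$ is interior to the interval where the convex function $L$ is finite, so $L$ is continuous at $p$. Given $M>L(p)$, choose $N_0$ such that $L(t)\le M$ whenever $|t-p|<2/N_0$. By Lemmas 3.1 and 3.2, for each $N>N_0$ there is $q\in\{1,\dots,N\}$ with
$$J_N(a)\le J_{N-q}(a)+qM.$$
By induction, $J_N(a)\le J_{N_0}(a)+NM$ for all $N$. Hence $g(a)\le M$. ∎

### 3.2 Lower bounds

When all the $f_n$ are increasing, we call $a$ *admissible* for the rate $p$ if $\liminf_N\frac1N\sum_{n\le N}a_n\ge p$. When they are all decreasing, we require instead $\limsup_N\frac1N\sum_{n\le N}a_n\le p$. In both cases $a^p(\theta)$ is admissible.

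**Lemma 3.4.** *Every admissible sequence satisfies $\liminf_NJ_N(a)/N\ge L(p)$.*

*Proof.* It suffices to prove the bound $L_m(p)$ for each $m$. We first treat increasing costs.

Suppose that $p\mathbf 1$ lies in an atom $S\subset A_m$, and write $\ell_S(x)=\lambda_0+\sum_i\lambda_ix_i$ for the affine piece of $\tilde f_m$ on $S$. By Lemma 2.3, $f_m\ge\ell_S$ on $I^m$. For each $i\ge1$, some vertex $x$ of $S$ has $x_i>0$, and then
$$\ell_S(x-e_i)\le f_m(x-e_i)\le f_m(x)=\ell_S(x).$$
So $\lambda_i\ge0$. By $\langle2\rangle$, for $n\ge m$,
$$f_n(a_1,\dots,a_n)\ge f_m(a_{n-m+1},\dots,a_n)\ge\lambda_0+\sum_{i=1}^m\lambda_ia_{n-m+i}.$$
Averaging over $n$ gives $\liminf_NJ_N(a)/N\ge\lambda_0+p\sum_{i=1}^m\lambda_i=L_m(p)$.

Suppose now that $p\mathbf 1\notin A_m$. By Lemma 2.2, it violates a bound $\gamma$, valid on $A_m$, on a sum of $d$ consecutive coordinates. Since $0\in A_m$, this is an upper bound, with $\gamma<dp$. If all windows $(a_{n-m+1},\dots,a_n)$ belonged to $A_m$, the upper mean of $a$ would be at most $\gamma/d<p$. So some window has infinite cost, and $J_N(a)=\infty$ for large $N$.

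For decreasing costs, in the first case use a vertex $x$ with $x+e_i\in I^m$ to get $\lambda_i\le0$. In the second case $A_m$ contains a point with all coordinates at least $1$, so the violated bound is a lower bound, with $\gamma>dp$. The conclusions follow in the same way. ∎

### 3.3 Optimality of the balanced sequences

**Theorem 3.1.** *Assume $\langle1\rangle$ and $\langle2\rangle$, and let the $f_n$ be all increasing or all decreasing. For every $p\in[0,1]$, the minimum of $g$ over the admissible sequences is $L(p)$.*

*(i) If $p$ is not critical, the minimum is attained by $a^p(\theta)$ for every $\theta$. This covers all rates but at most one, and in particular all rational rates.*

*(ii) If $p$ is critical, it is attained by $a^p(\theta)$ for $\theta=p$ and for almost every $\theta$.*

*Proof.* Part (i) is Lemmas 3.3 and 3.4. For (ii), only the upper bound remains.

For increasing costs, let $a=a^p(0)$. Given $N$, put $t=\max_{1\le k\le N}\lfloor kp\rfloor/k\le p$. Then $\lfloor kt\rfloor=\lfloor kp\rfloor$ for $0\le k\le N$, so $a$ agrees with $a^t(0)$ up to time $N$.

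For decreasing costs, let $a_k=\lceil kp\rceil-\lceil(k-1)p\rceil$ and $t=r/q=\min_{1\le k\le N}\lceil kp\rceil/k\ge p$. Then $\lceil kt\rceil=\lceil kp\rceil$ for $0\le k\le N$, so $a$ agrees with $a^t(1-1/q)$ up to time $N$.

In both cases $L(t)\le L(p)$, and induction on (4) gives $J_N(a)\le NL(p)$ for all $N$. Since $p$ is irrational, deleting the first term of $a$ leaves $a^p(p)$. By $\langle2\rangle$, $J_N(a^p(p))\le J_{N+1}(a)$, which settles $\theta=p$.

For almost every phase we use the argument of [1, Lemma 3.3]. Let
$$\psi(\tau)=\sup_nf_n\big(a^p_{1-n}(\tau),\dots,a^p_0(\tau)\big).$$
By $\langle2\rangle$ and monotone convergence, $\int_0^1\psi=L(p)<\infty$. The cost of $a^p(\theta)$ at time $n$ is at most $\psi(\theta+np)$. Birkhoff's theorem [4] states that, for irrational $p$ and integrable $\psi$ of period $1$, the averages $\frac1N\sum_{n\le N}\psi(\theta+np)$ converge to $\int_0^1\psi$ for almost every $\theta$. ∎

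**Remark 3.1.** In [1] this convergence is invoked for every $\theta$. By Weyl's equidistribution theorem that is legitimate when $\psi$ is Riemann integrable, and then every phase is optimal at the critical rate too. But the assumptions do not imply Riemann integrability. The following example satisfies all the hypotheses of [1, Theorem 3.1], with finite costs, and violates its conclusion.

**Counter-example 3.1.** *(A non-optimal phase at the critical rate.)* Let $q_1=4$, $q_{i+1}=q_i^4$ and $p=\sum_i1/q_i$. Write $q_ip=r_i+\varepsilon_i$ with $r_i=\lfloor q_ip\rfloor$. Then
$$q_i^{-3}<\varepsilon_i<2q_i^{-3},\qquad\sum_{j>i}\varepsilon_j<\varepsilon_i .$$
With $I=\mathbb N$ and the convention $a_k=0$ for $k\le0$, define
$$f_n(a_1,\dots,a_n)=\sum_{i\ge1}q_i^2\,\big(a_{n-q_i+1}+\dots+a_n-r_i\big)^+ .$$
The sum is finite because $r_i\to\infty$. Each term is a convex function of a sum of consecutive coordinates. One step of $\mathcal F$ raises that sum by $1$, one lowers it by $1$, and the others leave it unchanged, so (1) holds. The $f_n$ are increasing and are unchanged by padding with zeros on the left. This gives $\langle2\rangle$, and also the third assumption of [1].

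The block $a^p_{k+1}(\theta),\dots,a^p_{k+q_i}(\theta)$ has sum $r_i+1$ if the fractional part of $kp+\theta$ is at least $1-\varepsilon_i$, and has sum $r_i$ otherwise. By Theorem 3.1, the minimal cost is therefore
$$L(p)\le\sum_iq_i^2\varepsilon_i<2p<1.$$

Now take $\theta=1-\sum_j\varepsilon_j$ and $k_i=q_1+\dots+q_i\le2q_i$. The fractional part of $k_ip+\theta$ is $1-\sum_{j>i}\varepsilon_j>1-\varepsilon_i$. So $a^p(\theta)$ pays at least $q_i^2$ at the time $k_i+q_i\le3q_i$. Consequently
$$\frac{J_{3q_i}(a^p(\theta))}{3q_i}\ge\frac{q_i}3\quad\text{for all }i,$$
and $g(a^p(\theta))=\infty$. ∎

## A Appendix A: proof of Lemma 2.2

Call *wall* a hyperplane $\{Ds:s_i-s_j=\gamma\}$ with $i\ne j$ and $\gamma\in\mathbb Z$. The walls and the atoms form locally finite families. By (2), each facet of an atom lies in a wall. Hence $A$ is closed and its boundary is covered by walls.

Let $y\notin A$. Choose $z$ in the interior of $A$, on no wall, such that the segment $[z,y)$ contains no point common to two walls. These conditions exclude only a set of measure zero. The segment leaves $A$ at a point $b\neq y$ that lies on exactly one wall $W$.

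This wall cuts a small ball around $b$ into two open halves, neither of which meets the boundary of $A$. The half on the side of $y$ contains points outside $A$, so it is disjoint from $A$. Since $A$ is convex and contains $b$, no point of $A$ lies strictly on that side of $W$. Thus an inequality $s_i-s_j\le\gamma$ holds on $A$ and fails at $y$. ∎
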